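# EMBEDDING SUBSPACES OF QUOTIENTS OF $L_p$ INTO QUOTIENTS OF $l_p^N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, $p\ne2$, and fix $D\ge 2$. For large $n$ we construct an $n$-dimensional subspace $X$ of a quotient of $L_p$ that is not $D$-isomorphic to a subspace of a quotient of $l_p^N$ unless $N\ge \exp(n^{c/\log\log n})$, where $c>0$ depends only on $p$. For subspaces alone, or quotients alone, a power of $n$ is known to suffice. The same lower bound holds for the uniformity function in the uniform approximation property of $L_p$.

## 1. Introduction

Fix $1<p<\infty$, $p\neq2$, and let $SQ_p$ be the class of spaces isometric to a subspace of a quotient of $L_p=L_p(0,1)$. Scalars are real, and $d(X,Y)$ is the Banach–Mazur distance. This note deals with the next question.

(∗) Let $X\in SQ_p$ have dimension $n$, and let $D\ge2$. How large must $N$ be in order that $d(X,Y)\le D$ for some subspace $Y$ of a quotient of $l_p^N$?

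For subspaces of $L_p$ the dependence on $n$ is now understood. Schechtman [14] found a polynomial bound, and Bourgain, Lindenstrauss and Milman [2] obtained the right power of $n$ up to logarithms. For $p=1$, Talagrand [15] reached $n\log n$ by repeatedly discarding a random half of the coordinates. The logarithms were recently removed by Reis and Rothvoss [13] for $p=1$, by Dai and Kosov [3] for $1<p<2$, and by Pellegrino and Teixeira [11] for $p>2$. Thus an $n$-dimensional subspace of $L_p$ is $(1+\varepsilon)$-isomorphic to a subspace of $l_p^N$ with

$$N\le C(p,\varepsilon)\,n^{\max(1,p/2)}. \tag{1}$$

By duality there is also a polynomial bound for quotients.

The class $SQ_p$ arises when both operations are allowed. By a theorem of Kwapień [8], it consists of the spaces $X$ such that every operator on $L_p$ acts on $L_p(X)$ with the same norm. We have not found (∗) treated in the literature. A net argument and (1) show that one can always take

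$$N\le e^{C(p)n} \tag{2}$$

(see §4). We prove that no polynomial or quasi-polynomial bound is possible. For $n\ge3$ and $D\ge2$ define $\Phi=\Phi(n,D)$ by

$$\log\Phi=c\,n^{c/\log(D\log n)}\,\log n, \tag{3}$$

where $c=c(p)>0$ is a constant specified in §3. Logarithms are natural.

**Theorem 1.** *Let $1<p<\infty$, $p\ne2$, $n\ge3$ and $D\ge2$. Let $Z$ be any normed space with $\dim Z<\Phi(n,D)$. Then there is an $n$-dimensional $X\in SQ_p$ such that $d(X,Y)>D$ for every $n$-dimensional subspace $Y$ of a quotient of $Z$. Moreover, $X$ can be chosen with $d(X,l_2^n)\le22D$.*

Taking $Z=l_p^N$, we see that for large $n$ and $2\le D\le\log n$, the worst case of (∗) requires

$$N\ge\exp\big(n^{c/(2\log\log n)}\big). \tag{4}$$

For $D=n^\alpha$, with $\alpha>0$ fixed and $n$ large, it requires $N\ge n^{c\exp(c/(2\alpha))}$. So no bound like (1) holds even with distortion $n^{o(1)}$.

The method also applies to an older problem. Pełczyński and Rosenthal [10] showed that every $n$-dimensional subspace of $L_p$ is fixed pointwise by an operator on $L_p$ of norm at most $D$ whose rank is bounded in terms of $n$ and $D$. The least such bound, $k_p(D,n)$, is the uniformity function of $L_p$ (see [7]). For $p=1$ it is exponential in $n$ (see [5]). For $1<p<\infty$, $p\neq2$, Bourgain [1] used translation invariant spaces on the Cantor group to prove that it has no polynomial bound. He also gave an exponential upper bound, and left the true order open.

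**Theorem 2.** *Let $1<p<\infty$, $p\ne2$, $n\ge3$ and $D\ge2$. There is a subspace $E$ of $L_p$, spanned by $n$ Walsh functions, with the following property. If $T:L_p\to L_p$ satisfies $\|T\|\le D$ and $\|Tf-f\|\le\frac12\|f\|$ for $f\in E$, then $\operatorname{rank}T\ge\Phi(n,D)$. In particular, $k_p(D,n)\ge\Phi(n,D)$.*

As far as we know, a bound $\exp((\log n)^C)$ for $k_p(D,n)$ had not been ruled out. For fixed $D$, both problems now have an answer whose double logarithm lies between constant multiples of $\log n/\log\log n$ and of $\log n$. We have not been able to close this remaining gap.

## 2. The random hyperplane procedure

Both theorems come from approximating the uniform measure on a large group of Walsh functions by a measure of very small support. As in [15], we remove a fixed proportion of a dimension by a random choice, repeat, and add up the errors. Here the dimension is that of the group, so each step reduces the *logarithm* of the number of functions by a fixed proportion.

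Let $\Gamma$ be a finite vector space over $\mathbb F_2$, and let $G$ be its dual. For $\xi\in\Gamma$ and $x\in G$ put $\chi_\xi(x)=(-1)^{x(\xi)}$. For a real measure $\nu$ on $\Gamma$ put $\hat\nu=\sum_\xi\nu(\xi)\chi_\xi$. With $p'=p/(p-1)$, define

$$[\nu]=\inf\ \max_{x\in G}\|a_x\|_p\,\max_{y\in G}\|b_y\|_{p'},$$

where the infimum is over all families $a_x\in l_p$, $b_y\in l_{p'}$ such that

$$\hat\nu(x+y)=\langle a_x,b_y\rangle\qquad(x,y\in G).$$

Norms of this kind, and their connection with $SQ_p$, go back to Herz [6]. We verify the few facts that we need.

The triangle inequality holds. Indeed, a representation of cost $\alpha$ can be scaled so that $\|a_x\|_p^p\le\alpha$ and $\|b_y\|_{p'}^{p'}\le\alpha$, and two such representations can be placed side by side. Since $\chi_\xi(x+y)=\chi_\xi(x)\chi_\xi(y)$, it follows that

$$[\nu]\le\sum_\xi|\nu(\xi)|. \tag{5}$$

If $\rho:\Gamma\to\Gamma'$ is linear, the image measure $\rho\nu$ has Fourier transform $x\mapsto\hat\nu(x\circ\rho)$. Hence

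$$[\rho\nu]\le[\nu]. \tag{6}$$

Finally, let $s=\max(p,p')>2$. Then

$$[\nu]\le\Big(\sum_{x\in G}|\hat\nu(x)|^s\Big)^{1/s}. \tag{7}$$

To see this when $p<2$, let $a_x$ be the unit vector $e_x$ of $l_p(G)$, and let $b_y=(\hat\nu(x+y))_{x\in G}$. When $p>2$, exchange the two roles.

Now fix the integer

$$m=\lceil 2s/(s-2)\rceil\ge3 .$$

Let $q\ge 2$ be a power of $2$, so that vector spaces over $\mathbb F_q$ are also vector spaces over $\mathbb F_2$. The number of linear hyperplanes of $\mathbb F_q^m$ is $h=(q^m-1)/(q-1)$, and $q^{m-1}\le h\le q^m$. Write $u(\Gamma)$ for the uniform probability on $\Gamma$.

For a subspace $V$ of $\mathbb F_q^m$, regard $V^M$ as the space of $m\times M$ matrices whose columns lie in $V$. We shall estimate

$$\nu_M=u\big((\mathbb F_q^m)^M\big)-\frac1h\sum_V u(V^M),$$

where the sum is over all hyperplanes.

Suppose first that $M=m$. The Fourier transform of $u(V^m)$ is the indicator of the annihilator of $V^m$, which has $q^m$ elements. If $V\ne V'$ are hyperplanes, then $V^m+V'^m$ is the whole space, so the two annihilators meet only at $0$. Therefore $\hat\nu_m$ equals $-1/h$ at $h(q^m-1)$ points and vanishes elsewhere. By (7), and since $m(1-2/s)\ge2$,

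$$[\nu_m]\le q^{m/s}h^{-1+1/s}\le q^{(2m-1)/s-(m-1)}\le 1/q. \tag{8}$$

For large $M$ the same computation gives nothing, but we can transfer (8) by a random linear map. Let $R$ be a uniformly distributed $m\times M$ matrix, and put $\rho_R(B)=BR$ for each $m\times m$ matrix $B$. By (6) and (8), the measure $\nu'=\mathbb E_R\,\rho_R\nu_m$ satisfies $[\nu']\le1/q$.

For fixed $B$, the matrix $BR$ is uniformly distributed on $(\operatorname{ran}B)^M$. Consequently

$$\nu'=\mathbb E\,u\big((\operatorname{ran}B)^M\big)-\frac1h\sum_V\mathbb E\,u\big((\operatorname{ran}B_V)^M\big),$$

where $B$ is uniform among all $m\times m$ matrices and $B_V$ is uniform in $V^m$.

If $m$ independent uniform vectors fail to span a space of dimension $j\le m$, they all lie in one of its hyperplanes. This has probability at most

$$q^{-m}\,\frac{q^j-1}{q-1}\le\frac2q .$$

So each of the events $\operatorname{ran}B\ne\mathbb F_q^m$ and $\operatorname{ran}B_V\ne V$ has probability at most $2/q$. It follows that $\sum_\xi|\nu'(\xi)-\nu_M(\xi)|\le8/q$. By (5),

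$$[\nu_M]\le9/q\qquad\text{for every }M\ge1. \tag{9}$$

Let $\Gamma$ have dimension $d\ge1$ over $\mathbb F_q$. Take $M=\lceil d/m\rceil$ and an $\mathbb F_q$-linear surjection $\rho:(\mathbb F_q^m)^M\to\Gamma$. This map carries the uniform measure on a subspace to the uniform measure on its image, and $\dim\rho(V^M)\le(m-1)M$ for each hyperplane $V$. From (6) and (9) we obtain our basic step, which is trivial when $d=0$.

**Proposition 1.** *A $d$-dimensional vector space $\Gamma$ over $\mathbb F_q$ has subspaces $\Gamma_1,\dots,\Gamma_h$, not necessarily distinct, each of dimension at most $(1-1/m)d+m$, such that*

$$\Big[u(\Gamma)-\frac1h\sum_{j\le h}u(\Gamma_j)\Big]\le\frac9q .$$

*Remark.* The point is that neither $h$ nor the error depends on $d$. The assumption $p\ne2$ enters only through (8). Comparing averaged traces along a chain of small steps is an idea of Enflo [4]. A gain from hyperplanes in a dimension depending on $p$ also occurs, for Schatten classes, in the work of Lafforgue and de la Salle [9].

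## 3. Proof of the theorems

We begin by iterating Proposition 1. Put $C_0=6m^2$.

**Proposition 2.** *Let $q\ge2$ be a power of $2$, let $d\ge3$, and let $\Gamma=\mathbb F_q^d$. There is a probability $\mu$ on $\Gamma$ such that*

$$[\mu-u(\Gamma)]\le\frac{C_0\log d}{q},\qquad \operatorname{card}\operatorname{supp}\mu\le q^{C_0\log d}.$$

*Proof.* Apply Proposition 1 to $\Gamma$, then to each $\Gamma_j$, and so on for $t=\lceil m\log d\rceil\le2m\log d$ rounds. By (6), an estimate made in a subspace remains valid in $\Gamma$. The errors within a round are averaged, so each round costs at most $9/q$. We obtain an average $\mu$ of the uniform measures on $h^t$ subspaces, with

$$[\mu-u(\Gamma)]\le9t/q\le C_0(\log d)/q .$$

Each of these subspaces has dimension at most $(1-1/m)^td+m^2\le1+m^2$. Hence the support of $\mu$ has at most $q^{mt+m^2+1}\le q^{C_0\log d}$ points. ∎

The Fourier transform of $u(\Gamma)$ is the indicator of $\{0\}$. So Proposition 2 approximates a very large identity matrix by a matrix of small rank. The identity can be factored with arbitrary diagonal weights, and this lets us prescribe the norms of very many vectors independently. We denote the Euclidean norm by $|\cdot|$.

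**Proposition 3.** *Let $K\ge1$, and let $\mu$ be a probability on $\Gamma$, supported by at most $n$ points, with $[\mu-u(\Gamma)]<1/K$. There are unit vectors $(z_x)_{x\in G}$ in $l_2^n$ with the following property. For every function $k:G\to[1,K]$ there is a norm $\|\cdot\|_k$ on $\mathbb R^n$ such that $X_k=(\mathbb R^n,\|\cdot\|_k)$ belongs to $SQ_p$ and*

$$|z|\le\|z\|_k\le(K+1)|z|\qquad(z\in\mathbb R^n), \tag{10}$$

$$k(x)/3\le\|z_x\|_k\le3k(x)\qquad(x\in G). \tag{11}$$

*Proof.* Let $z_x=(\mu(\xi)^{1/2}\chi_\xi(x))_{\xi\in\operatorname{supp}\mu}$, completed by zeros to a vector of $\mathbb R^n$. Then $|z_x|=1$. By hypothesis we can write

$$\langle z_x,z_y\rangle=\hat\mu(x+y)=\delta_{xy}+\langle a_x,b_y\rangle,\qquad\|a_x\|_p\le1,\quad\|b_y\|_{p'}\le1/K. \tag{12}$$

Let $W=l_p(G)\oplus_pl_p$, and define

$$f_x=(k(x)e_x,\,a_x)\in W,\qquad g_y=(k(y)^{-1}e_y,\,b_y)\in W^*.$$

Then

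$$\langle f_x,g_y\rangle=\langle z_x,z_y\rangle,\qquad \|f_x\|\le2k(x),\qquad\|g_y\|\le2/k(y).$$

The space $l_2^n\oplus_pW\oplus_pl_2^n$ embeds isometrically in $L_p$, since $l_2^n$ does so by means of Gaussian variables. Let $F$ be its closed subspace of triples $(z,w,z')$ such that

$$\langle z,z_y\rangle=\langle w,g_y\rangle+K^{-1}\langle z',z_y\rangle\qquad\text{for all }y\in G. \tag{13}$$

Set

$$\|z\|_k=\inf\{\|(z,w,z')\|:(z,w,z')\in F\}.$$

Since $(z,0,Kz)\in F$, this is a norm satisfying (10). If $F_0$ is the subspace of $F$ on which $z=0$, then $X_k$ is isometric to $F/F_0\subset L_p/F_0$. Thus $X_k\in SQ_p$.

Since $(z_x,f_x,0)\in F$, we have $\|z_x\|_k\le1+2k(x)\le3k(x)$. Conversely, if $(z_x,w,z')\in F$, then (13) with $y=x$ gives

$$1\le\frac{2\|w\|}{k(x)}+\frac{|z'|}{K}\le\frac3{k(x)}\,\|(z_x,w,z')\|.$$

This proves (11). ∎

We now choose the parameters. Fix $A$ with $2^{A-1}\ge42C_0$, and take $c=1/(4AC_0)<1/6$ in (3). Given $n\ge3$ and $D\ge2$, put

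$$\Delta=D\log n\ge2,\qquad r=\frac{\log n}{\log\Delta},\qquad\tau=e^{cr}.$$

Then $n=\Delta^r$ and $\Phi=n^{c\tau}$.

If $\Phi\le n$, both theorems are immediate. In Theorem 1 there is no space $Y$ of dimension $n$, and we take $X=l_2^n$. In Theorem 2 the operator $T$ is injective on $E$, so any $n$ Walsh functions will do.

Assume from now on that $\Phi>n$. Then $\tau>1/c>6$, so $cr>1$ and $n>\Delta^6$. In particular $n>64$ and $n>D$. Choose a power $q$ of $2$, and an integer $d$, by

$$21C_0\Delta\le q<42C_0\Delta,\qquad d=\lceil5\tau^2\rceil .$$

We have $\Delta\le q\le\Delta^A$ and $3\le d\le\tau^4$. Since $4c<\log2$, we also have $\log d\le4cr<\log n$. The measure $\mu$ of Proposition 2 therefore satisfies

$$[\mu-u(\Gamma)]<\frac1{21D},\qquad\operatorname{card}\operatorname{supp}\mu\le\Delta^{4AC_0cr}=n. \tag{14}$$

Moreover, since $\tau\ge cr$,

$$\operatorname{card}G=q^d\ge\Delta^{5cr\tau}=\Phi^5. \tag{15}$$

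*Proof of Theorem 1.* Apply Proposition 3 with $K=21D$ to all functions $k:G\to\{1,K\}$. There are at least $2^{\Phi^5}$ of them, and $d(X_k,l_2^n)\le22D$ by (10). We show by counting that a small space $Z$ cannot serve for all of them. Arguments of this type are used for general normed spaces in [12].

Let $Q$ be a finite-dimensional normed space. We claim that

$$\operatorname{card}\{k: X_k\text{ is $2D$-isomorphic to a subspace of }Q\}\le(89D)^{n\dim Q}. \tag{16}$$

For each such $k$ choose $T_k:\mathbb R^n\to Q$ with $\|z\|_k\le\|T_kz\|\le2D\|z\|_k$. As an operator from $l_2^n$ to $Q$, it has norm at most $44D^2$. If $k\ne k'$, there is a point $x$ where, say, $k(x)=1$ and $k'(x)=K$. By (11),

$$\|T_kz_x\|\le6D,\qquad\|T_{k'}z_x\|\ge7D,$$

so $\|T_k-T_{k'}\|\ge D$. Comparing volumes in the space of operators, which has dimension $n\dim Q$, we get at most $(1+88D)^{n\dim Q}$ such functions $k$. This proves (16).

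Let $N=\dim Z<\Phi$. We may assume $N\ge n$. Take a $1/(3N)$-net of the unit sphere of $Z^*$ with at most $(7N)^N$ points. Given a nonzero subspace of $Z^*$, choose an Auerbach basis $(v_i)$ for it, and points $v_i'$ of the net with $\|v_i-v_i'\|\le1/(3N)$. For all scalars $\lambda_i$,

$$\Big\|\sum\lambda_i(v_i-v_i')\Big\|\le\tfrac13\max|\lambda_i|\le\tfrac13\Big\|\sum\lambda_iv_i\Big\|.$$

The subspace is thus within distance $2$ of the span of the $v_i'$. By duality, there is a family of at most $N(7N)^{N^2}$ spaces $Q$, each of dimension at most $N$, such that every nonzero quotient of $Z$ is within distance $2$ of one of them.

Suppose that every $X_k$ were within distance $D$ of a subspace of a quotient of $Z$. Since $D\le n\le N$ and $N>64$, (16) would give

$$2^{\Phi^5}\le N(7N)^{N^2}(89N)^{N^2}\le(623N^3)^{N^2}\le2^{N^4}.$$

This contradicts $N<\Phi$. ∎

*Proof of Theorem 2.* Identify the functions on $G$ with the functions on $(0,1)$ that are constant on the dyadic intervals of length $1/\operatorname{card}G$, in such a way that the $\chi_\xi$ become Walsh functions. By (14) we can choose $n$ Walsh functions that include every $\chi_\xi$ with $\xi\in\operatorname{supp}\mu$. Let $E$ be their span.

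Let $T$ be as in the statement. Restrict it to the functions on $G$, and compose it with the conditional expectation onto those functions. We obtain a matrix $S=(S_{yx})$ of norm at most $D$ on $l_p(G)$, with $\operatorname{rank}S\le\operatorname{rank}T$. Put

$$\theta(\xi)=\int_0^1(T\chi_\xi)\,\chi_\xi=\frac1{\operatorname{card}G}\sum_{x,y}S_{yx}\,\chi_\xi(x+y).$$

For $\xi\in\operatorname{supp}\mu$ we have $\theta(\xi)\ge1-\|T\chi_\xi-\chi_\xi\|_p\ge\frac12$. Integrating with respect to $\mu$, and using (12) with $K=21D$, we get

$$\tfrac12\operatorname{card}G\le\operatorname{tr}S+\sum_{x,y}S_{yx}\langle a_x,b_y\rangle .$$

Denote the coordinates of $a_x$ and $b_y$ by $a_x(j)$ and $b_y(j)$. By Hölder's inequality, the last sum is at most

$$
\begin{aligned}
D\sum_j\Big(\sum_x|a_x(j)|^p\Big)^{1/p}\Big(\sum_y|b_y(j)|^{p'}\Big)^{1/p'}
&\le D\Big(\sum_x\|a_x\|_p^p\Big)^{1/p}\Big(\sum_y\|b_y\|_{p'}^{p'}\Big)^{1/p'}\\
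&\le\tfrac1{21}\operatorname{card}G .
\end{aligned}
$$

Hence $\operatorname{tr}S\ge\frac14\operatorname{card}G$. Every eigenvalue of $S$ has modulus at most $D$, so $\operatorname{tr}S\le D\operatorname{rank}S$. Since $\Phi>n>\max(D,64)$, we conclude from (15) that

$$\operatorname{rank}T\ge\frac{\Phi^5}{4D}\ge\Phi .\qquad∎$$

## 4. Further comments

We first justify (2). Let $X$ be an $n$-dimensional subspace of a quotient of $L_p$. Take a $\frac14$-net of its unit sphere with at most $9^n$ points, and lift each point to a unit vector of $L_p$. Let $F$ be the span of these liftings. The image of the unit ball of $F$ contains the convex hull of the net, and hence $\frac34$ of the unit ball of $X$. So $X$ is within distance $\frac43$ of a quotient of $F$. Now apply (1) to $F$ with $\varepsilon=\frac12$. Then $X$ is within distance $2$ of a quotient of a subspace of $l_p^N$, with $N\le e^{C(p)n}$, and such a space is also a subspace of a quotient of $l_p^N$.

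The obstruction in Theorem 1 is the size of the class $SQ_p$. When $\Phi(n,D)>n$, it contains at least $2^{\Phi}$ spaces of dimension $n$ whose mutual distances exceed $D$. Indeed, take a maximal family of this kind among the spaces $X_k$. Every $X_k$ is within distance $D$ of a member of the family. By (16), the family has at least $2^{\Phi^5}(89n)^{-n^2}\ge2^{\Phi^5-n^4}\ge2^\Phi$ members.

This can be expressed in terms of $l_p$ regression. By the proof of (2), each norm $\|\cdot\|_k$ is within a factor $2$ of a function

$$z\mapsto\min_w\|Uz+U'w\|_p\qquad(z\in\mathbb R^n),$$

where $U$ and $U'$ are finite matrices. By (11), knowing this function within a factor $D$ determines $k$. Thus, when $\Phi(n,D)>n$, any encoding from which all values of such a function can be recovered within a factor $D$ needs at least $\Phi$ bits in the worst case. Without the minimization, (1) shows that a matrix with polynomially many rows is enough.

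Theorem 2 also limits what can be asked of the embeddings in (1). Let $J$ be any embedding of its space $E$ into $l_p^N$, with $N<\Phi(n,D)$. Then $J$ and $J^{-1}$ cannot be extended to operators $L_p\to l_p^N$ and $l_p^N\to L_p$ whose norms have product at most $D$. Likewise, $E$ lies in no $D$-complemented subspace of $L_p$ of dimension less than $\Phi(n,D)$.

Finally, the factor $\log\log n$ in (4) has a single source. The errors of the $t$ rounds in Proposition 2 are added, so $q$ must be at least of order $t$, and the support bound becomes $t^{Ct}$ rather than $C^t$. We do not know whether, for fixed $D$, the two theorems hold with a bound of the form $\exp(n^{\gamma})$, $\gamma>0$.
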